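# Decision making with partially reported crime: Minimax regret for predictive policing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A police force learns about crime from its own patrols and from reports by residents. For $k$ officers, $d$ regions and $T$ rounds, Ensign et al. (2018a) proved regret $O(kd\sqrt{kT})$ when nothing is reported and $O(kd\sqrt{T\log k})$ when everything is. They asked for the best bound when a fixed but unknown fraction $\alpha$ of crime is reported.

We answer this question when incidents are reported independently. For known $\alpha\ge 1/2$ the minimax regret is $\Theta(k\sqrt{T\log d})$, as with full information. For every $\alpha<1/2$ and all large $T$ it is $\Theta(k\sqrt{T\log d}+\sqrt{kdT})$, as with no reports. When $k\ge 2\log^2T$, we determine the minimax regret up to logarithmic factors for all $\alpha$, $d$ and $T$. It has three regimes, and one algorithm attains it for every $\alpha\ge 1/\log T$ without being told $\alpha$.

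**Keywords:** Partial monitoring, online learning, predictive policing, under-reporting, population recovery

## 1. Introduction

Patrols reveal crime only where officers are sent, so a system trained on patrol data must spend officers in order to learn. Reports from residents arrive from every region at no such cost. However, many crimes are never reported, and the police do not know how many. This paper measures what such reports are worth.

**The problem.** We add reports to the model of Ensign et al. (2018a).

**Definition 1 (Predictive Policing with Partial Reporting)** *In each of $T$ rounds, divide $k$ officers among $d$ regions so as to catch as much crime as possible. After each round, learn for every region how many crimes were caught and how many were reported. Each crime is reported independently with probability $\alpha$.*

**Contributions.** Let $n=\max\{1,d/k\}$. For $\alpha\ge1/2$ put $\mathcal R(\alpha)=k\sqrt T$, and for $\alpha\le 1/2$ put

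$$
\mathcal R(\alpha)=
\begin{cases}
k\sqrt{nT} & \text{if } n\le T^{1-2\alpha},\\[2pt]
k\,n^{\frac{1-2\alpha}{3-4\alpha}}\,T^{\frac{2-3\alpha}{3-4\alpha}} & \text{if } T^{1-2\alpha}\le n\le T^{\frac{2-3\alpha}{2-2\alpha}},\\[2pt]
k\,T^{\frac{2-3\alpha}{2-2\alpha}} & \text{if } n\ge T^{\frac{2-3\alpha}{2-2\alpha}}.
\end{cases}
\tag{1}
$$

Our main result (Theorem 13) is that the minimax regret is $\mathcal R(\alpha)$, up to logarithmic factors, whenever $k\ge2\log^2T$. In the first regime reports can be ignored. In the last they remove all polynomial dependence on $d$. In the middle regime our algorithm corrects the reports by occasionally sending many officers to a few random regions.

The algorithm does not need to know $\alpha$, provided $\alpha\ge1/\log T$. We show that neither this condition nor the condition on $k$ can simply be dropped.

For all $k$ and $d$, we also locate a sharp threshold at $\alpha=1/2$, with bounds that match up to absolute constants for large $T$. Finally, we show that reports lose their worst-case value if the reporting rate varies across regions in an unknown way, even when it is everywhere at least $0.8$.

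## 2. Related Work

The bounds we improve are Theorems 6 and 7 of Ensign et al. (2018a), and the question we answer ends their Section 6.2. Feedback loops in policing were studied by Lum and Isaac (2016) and Ensign et al. (2018b). Akpinar et al. (2021) simulate the effect of unequal reporting rates.

Without reports, the model is the dark pool problem with fixed volume (Ganchev et al., 2009; see also Elzayn et al., 2019). In the adversarial setting, Agarwal et al. (2010) obtain regret $O(k\sqrt{T\log d})$ for fractional allocations. For integer allocations they give an upper bound of $\tilde O((kdT)^{2/3})$ by unbiased rounding, and a lower bound of order $k\sqrt{T\log d}+\sqrt{kdT}$. The semi-bandit bound of Audibert et al. (2013), with one coordinate for the $j$th officer in each region, gives $O(k\sqrt{dT})$. Lugosi et al. (2017) treat the closely related problem of stocking one product under adversarial censored demand. None of these results uses reports. For $d\gg k$, our bounds for $\alpha\ge1/2$ and in the last two regimes of (1) lie below what is possible without them.

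Noisy side observations are studied by Kocák et al. (2016), and binomially filtered rewards by Grant et al. (2017). A different difficulty arises here, because the loss is a nonlinear function of the thinned count.

That difficulty connects our problem to *lossy population recovery*, where one estimates the probability that a count is zero from thinned samples. The natural unbiased estimator is bounded when $\alpha\ge1/2$ (Dvir et al., 2012). For $\alpha<1/2$, the optimal error from $T$ samples is about $T^{-\alpha/(2-2\alpha)}$ (Polyanskiy et al., 2017; see also Moitra and Saks, 2013; De et al., 2017). The value $1/2$ and the exponent in the last line of (1) originate in this work, and the generating-function construction in Lemma 12 follows Polyanskiy et al. What we add is the reduction from allocation to this estimation problem, the middle regime, and the treatment of unknown $\alpha$.

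## 3. Background

An adversary fixes outcomes $o_1,\dots,o_T$ in advance, and the learner chooses actions $a_t\in A$. The *regret against* $b\in A$ is $\mathbb E\sum_t[L(a_t,o_t)-L(b,o_t)]$, where $L$ is the loss. The (weak) *regret* is its maximum over $b$.

We write $\mathbb E_t$ for expectation given the history before round $t$, and $\|\cdot\|$ for the Euclidean or operator norm. Logarithms are natural, $d\ge2$, $T\ge3$, and $0^0=1$. Constants in $O,\Omega,\Theta$ are absolute, and a tilde hides fixed powers of $\log(dT)$.

Besides standard facts about Kullback–Leibler (KL) divergence, we use two results.

**Freedman's inequality** (Freedman, 1975). Let $Z_t$ be a martingale with $Z_0=0$, increments at most $c$ in absolute value, and total conditional variance at most $v$. Then $\Pr(\max_t|Z_t|\ge s)\le2\exp(-s^2/(2v+2cs))$.

**Laguerre polynomials** (Szegő, 1975, §7.21). The polynomial $\mathcal L_r(s)=\sum_j\binom rj(-s)^j/j!$ satisfies $|\mathcal L_r(s)|\le e^{s/2}$ for $s\ge0$. Termwise integration gives $\int_0^\infty e^{-s}\mathcal L_r(s)\,ds=\mathbf 1[r=0]$.

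## 4. Modeling Partial Reporting

The actions are $A=\{a\in\mathbb N^d:\sum_ia_i=k\}$, where $\mathbb N=\{0,1,\dots\}$. An outcome $o\in\mathbb N^d$ gives the number of crimes in each region. As in Ensign et al. (2018a), these numbers are finite but unbounded, and the loss is $L(a,o)=\sum_i(o_i-a_i)_+$. Following them, we work with the number of idle officers,

$$L_f(a,o)=\sum_i(a_i-o_i)_+ .$$

This leaves regret unchanged, since $L-L_f=\sum_io_i-k$ does not depend on $a$. In particular, regret never exceeds $kT$.

After round $t$ the learner sees, for each region $i$,

$$\min(a_{ti},o_{ti})\qquad\text{and}\qquad r_{ti}\sim\mathrm{Bin}(o_{ti},\alpha).$$

The reports $r_{ti}$ are drawn independently. They are counts, and are not matched to individual catches. Let $R^*(\alpha)$ be the least worst-case regret of a learner who knows $\alpha$.

**A convenient form of the rate.** For $\alpha\le1/2$, comparing exponents shows that $\mathcal R(\alpha)=kT\min\{\sqrt{n/T},\delta\}$, where

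$$\delta=\delta(\alpha)=\min\Big\{\big(n^{1-2\alpha}T^{\alpha-1}\big)^{\frac1{3-4\alpha}},\ T^{-\frac{\alpha}{2-2\alpha}}\Big\}\le1 .$$

Put $\beta=\alpha/(1-\alpha)$, $W=\min\{T,n/\delta\}\in[1,T]$, and $X=(\log W)/(1-\alpha)\le2\log T$. The two terms defining $\delta$ are the points where the increasing functions $s^2T(s/n)^{1-\beta}$ and $s^2T^\beta$ equal $1$. The larger of these functions therefore equals $1$ at $s=\delta$. Hence

$$\delta^2T=W^{1-\beta}=e^{(1-2\alpha)X}\ge1,\qquad e^{-\alpha X}=\delta^2T/W. \tag{2}$$

**An Illustration.** Suppose one crime in three is reported. The rate is $k\sqrt{nT}$ up to $n=T^{1/3}$, then $kn^{1/5}T^{3/5}$ up to $n=T^{3/4}$, and $kT^{3/4}$ from there on.

## 5. Reducing Predictive Policing to Detecting Empty Regions

Let $e_{ti}=\mathbf 1[o_{ti}=0]$. We show that it suffices to have a good *signal* $c_{ti}$ for this one bit. Patrols can learn everything else at no more than the full-information cost. The algorithm belongs to the implicitly normalized family of Audibert and Bubeck (2009), but uses a different potential for the $j$th officer in a region for each $j$.

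Define the increasing convex function

$$
y(z)=\begin{cases}1-2\log d+z/d,&z\le0,\\ 1-2\log d+z,&0\le z\le2\log d,\\ e^z/d^2,&z\ge2\log d.\end{cases}
$$

Derivatives in this section are right derivatives. Thus $y'=1/d$ for $z<0$ and $y'=\max\{1,y\}$ for $z\ge0$. Let

$$\pi_j(z)=\min\{1,e^{y(z)-j}\}\quad(j\ge2),\qquad \pi_1=\max\{\psi,\pi_2\}.$$

Here $\psi(z)=1$ for $z\ge0$. For $z<0$ we take $\psi(z)=e^z$ in the *report version* of the algorithm, and $\psi(z)=(1-z/\sqrt n)^{-2}$ in the *patrol version*. The $\pi_j$ are positive, continuous and nondecreasing, and $\pi_1\ge\pi_2\ge\cdots$.

**The allocation algorithm.** The parameters are $\eta>0$ and $q\in[0,1]$. Start from $\hat L_0=0\in\mathbb R^{d\times k}$. In round $t$:

1. Put $z_{tij}=\lambda_t-\eta\hat L_{t-1,ij}$ and $p_{tij}=\pi_j(z_{tij})$, with $\lambda_t$ chosen so that $\sum_{i,j}p_{tij}=k$. Such a value exists by continuity. Let $x_{ti}=\sum_jp_{tij}$.
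2. Draw $U$ uniformly from $[0,1)$ and set $\tilde a_{ti}=\lfloor U+\sum_{l\le i}x_{tl}\rfloor-\lfloor U+\sum_{l<i}x_{tl}\rfloor$. This is systematic sampling: $\tilde a_t\in A$, and $\tilde a_{ti}\in\{\lfloor x_{ti}\rfloor,\lceil x_{ti}\rceil\}$ has mean $x_{ti}$.
3. Independently, declare the round *special* with probability $q$ and *ordinary* otherwise. Play $\tilde a_t$ in an ordinary round. Any action may be played in a special round.
4. Obtain signals $c_{ti}$. Set $\hat L_t=\hat L_{t-1}+\hat\ell_t$, where $\hat\ell_{tij}=c_{ti}+\xi_{ti}\mathbf 1[j>o_{ti}]$ and
$$\xi_{ti}=\frac{\tilde a_{ti}-o_{ti}}{\sum_{j>o_{ti}}p_{tij}}\quad\text{if the round is ordinary and }1\le o_{ti}<\tilde a_{ti},$$
with $\xi_{ti}=0$ otherwise.

Step 4 uses only the feedback, since an idle officer reveals $o_{ti}$. As $\hat\ell_{tij}$ is nondecreasing in $j$, we always have $z_{ti1}\ge\dots\ge z_{tik}$.

**Lemma 2** *Let $z_1\ge\dots\ge z_k$, $p_j=\pi_j(z_j)$ and $\bar x=1/d+\sum_jp_j$. For $1\le o<k$,*
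$$\sum_{j>o}\pi_j'(z_j)\le4\bar x\,p_{o+1}.$$
*The full sum $\sum_{j\ge1}\pi'_j(z_j)$ is at most $5\bar x$ in the report version and at most $(5\bar x+1/n)p_1$ in the patrol version.*

**Proof** Terms with $p_j=1$ vanish. Let $l$ be the least index above $o$ with $p_l<1$; if there is none, the first claim is trivial. For $j\ge l$ we have $p_j\le e^{l-j}p_l$ and $\pi_j'(z_j)\le y'(z_l)p_j$. So the sum is at most $2y'(z_l)p_{o+1}$.

If $z_l<0$, then $y'(z_l)=1/d\le\bar x$. Otherwise $p_1=1$. Also $y(z_l)<l$, so $p_j=1$ for every $j\le y(z_l)$. Hence $\bar x\ge\max\{1,\lfloor y(z_l)\rfloor\}\ge y'(z_l)/2$. This proves the first claim.

For the full sum, add $\pi_1'(z_1)$ to the case $o=1$ (an empty sum if $k=1$). In the report version $\pi_1'(z_1)\le p_1$. In the patrol version $\pi_1'(z_1)\le\max\{2\sqrt{p_1/n},1/d\}\,p_1\le(\bar x+1/n)p_1$. ■

**Lemma 3** *For an integer $0\le o<k$, let $S=\sum_{j>o}p_{tij}$ and $\xi=(\tilde a_{ti}-o)_+/S$. Then $\mathbb E_t\xi\le1$, with equality if $o=0$, and $\mathbb E_t\xi^2\le2/p_{t,i,o+1}$.*

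**Proof** The function $(\cdot-o)_+$ is linear between consecutive integers. So $\mathbb E_t(\tilde a_{ti}-o)_+=(x_{ti}-o)_+\le S$, with equality if $o=0$. Moreover $0\le\xi\le(S+1)/S\le2/p_{t,i,o+1}$. ■

**Lemma 4** *(a) Suppose $\mathbb E_tc_{ti}^2\le V$ and $|c_{ti}|\le M$, where $V\ge1$. Run the report version with $\eta=\min\{\sqrt{\log d/(VT)},1/(10M)\}$. For every $b\in A$ and stopping time $\tau\le T$, the regret against $b$ in rounds $1,\dots,\tau$ is at most*
$$O\big(k\sqrt{VT\log d}+kM\log d\big)+qkT+\mathbb E\sum_{t\le\tau}\sum_i(x_{ti}-b_i)(e_{ti}-c_{ti}). \tag{3}$$

*(b) The patrol version, with $q=0$, $c_{ti}=\tilde a_{ti}e_{ti}/x_{ti}$ and $\eta=\sqrt{(\log d+d/k)/T}$, has regret $O(k\sqrt{T\log d}+\sqrt{kdT})$.*

**Proof** *Linearization.* Let $\mathbf 1_b\in\{0,1\}^{d\times k}$ indicate the pairs with $j\le b_i$. A special round costs at most $k$. In an ordinary round, a nonempty region has exactly $\xi_{ti}\sum_{j>o_{ti}}p_{tij}$ idle officers. Therefore
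$$\mathbb E_tL_f(a_t,o_t)\le qk+\mathbb E_t\Big[\langle p_t,\hat\ell_t\rangle+\sum_ix_{ti}(e_{ti}-c_{ti})\Big].$$
Lemma 3 gives $\mathbb E_t\xi_{ti}\le1-e_{ti}$, so
$$L_f(b,o_t)\ge\mathbb E_t\Big[\langle\mathbf 1_b,\hat\ell_t\rangle+\sum_ib_i(e_{ti}-c_{ti})\Big].$$
In (b) the signal is observable and $\mathbb E_tc_{ti}=e_{ti}$. In both parts it remains to bound $\mathbb E\sum_{t\le\tau}\langle p_t-\mathbf 1_b,\hat\ell_t\rangle$.

*The potential.* Let $\Psi_j(z)=\int_{-\infty}^z\pi_j$ and
$$\Phi_t=\min_\lambda\Big\{\sum_{i,j}\Psi_j(\lambda-\eta\hat L_{tij})-k\lambda\Big\}.$$
By convexity, $\lambda_t$ attains the minimum in $\Phi_{t-1}$. Substituting it into $\Phi_t$ gives $\Phi_t-\Phi_{t-1}\le-\eta\langle p_t,\hat\ell_t\rangle+\sum_i\Delta_{ti}(\eta\hat\ell_{ti})$, where
$$\Delta_{ti}(v)=\sum_j\big[\Psi_j(z_{tij}-v_j)-\Psi_j(z_{tij})+v_jp_{tij}\big]=\int_0^1(1-s)\sum_jv_j^2\,\pi_j'(z_{tij}-sv_j)\,ds .$$
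Put $Z=\log(d^2k)$. For $j\le k$ we have $\pi_j(Z)=1$, so $\Psi_j(z)\ge\max\{0,z-Z\}$. Thus $\Phi_\tau\ge-kZ-\eta\langle\mathbf 1_b,\hat L_\tau\rangle$. With $\Gamma=\Phi_0+kZ$ we obtain
$$\eta\sum_{t\le\tau}\langle p_t-\mathbf 1_b,\hat\ell_t\rangle\le\Gamma+\sum_{t\le\tau}\sum_i\Delta_{ti}(\eta\hat\ell_{ti}). \tag{4}$$

*Bounding $\Gamma$.* For any $z_0$ we have $\Gamma\le k(Z-z_0)+d\int_{-\infty}^{z_0}\sum_j\pi_j$. Summing geometric series shows that $\sum_j\pi_j(z)\le\psi(z)+e^{z/d}/d^2$ for $z\le0$, and that $\sum_j\pi_j(z)\le3y'(z)$ for $z\ge0$.

If $k\ge d$, take $z_0=\log(dk)$, where $y=k/d$. In both versions,
$$\Gamma\le k\log d+d+1+3k+6d\log d=O(k\log d).$$
If $k<d$, then $Z\le3\log d$, and we take $z_0$ with $\psi(z_0)=1/n$. In the report version, $z_0=-\log n$ and $\int_{-\infty}^{z_0}\psi=1/n$, so $\Gamma=O(k\log d)$. In the patrol version, $|z_0|\le n$ and $\int_{-\infty}^{z_0}\psi=1$, so $\Gamma=O(k\log d+d)$.

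*Bounding $\Delta$.* Drop the indices $t,i$. By convexity,
$$\Delta(\eta\hat\ell)\le\tfrac12\Delta(2\eta\xi\mathbf 1_{j>o})+\tfrac12\Delta(2\eta c\mathbf 1).$$
In the integral for the first term, the arguments stay sorted and do not increase. By Lemma 2 this term is at most $4\eta^2\xi^2\bar xp_{o+1}$, and it vanishes unless $1\le o<k$. By Lemma 3 its conditional mean is at most $8\eta^2\bar x$.

In the second term all arguments move together. In (a) they move by at most $1/5$. Lemma 2 bounds the derivative of $\bar x$ under a common shift by $5\bar x$, so $\bar x$ grows by at most a factor $e$. The term is then at most $5e\eta^2c^2\bar x$. In (b) the arguments do not increase, so the term is at most $\eta^2c^2(5\bar x+1/n)p_1$. By Lemma 3 its conditional mean is at most $2\eta^2(5\bar x+1/n)$.

The values $\bar x$ sum to $k+1$ over the regions, and $d/n\le k$. Hence (4) bounds the required expectation by $\Gamma/\eta+O(\eta VkT)$, with $V=1$ in (b). Substituting $\eta$ finishes the proof. ■

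For $\alpha\ge1/2$, use the population recovery estimator $c_{ti}=(1-1/\alpha)^{r_{ti}}$. It lies in $[-1,1]$. Since $\mathbb E s^{r_{ti}}=(1-\alpha+\alpha s)^{o_{ti}}$, its mean is $e_{ti}$. We apply Lemma 4(a) with $q=0$ and $V=M=1$, or the trivial bound $kT$ if $T<\log d$. Together with Lemma 4(b), this gives the following.

**Theorem 5** *For $\alpha\ge1/2$, $R^*(\alpha)=O(k\sqrt{T\log d})$. For every $\alpha$, regret $O(k\sqrt{T\log d}+\sqrt{kdT})$ is attainable without using reports.*

## 6. An Algorithm for an Unknown Reporting Rate

The signal just used requires knowing $\alpha$, and it is unbounded when $\alpha<1/2$. We first show that a bounded signal with small bias exists. We then show how to compete with it without knowing it.

### 6.1. A bounded signal

**Lemma 6** *Let $0<\alpha_0\le\min\{\alpha,1/2\}$ and $X\ge1/\alpha_0$. Put $B_0=2Xe^{(1/2-\alpha_0)X}$ and $B_1=3e^{-\alpha_0X/2}$. There is a function $g$ on $\mathbb N$, with bias $h(o)=\mathbb Eg(\mathrm{Bin}(o,\alpha))-\mathbf 1[o=0]$, such that for all $r$ and $o$,*
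$$|g(r)|\le B_0e^{-r/(2X)},\qquad|h(o)|\le B_1e^{-o/(2X)}.$$

**Proof** Let $\omega=1-1/(2\alpha X)$, $\theta=1-\alpha+\alpha\omega=1-1/(2X)$, and $\alpha'=\alpha\omega/\theta$. Then $0<\omega\le\theta\le e^{-1/(2X)}$ and $\alpha_0-1/(2X)\le\alpha'\le1$. Define
$$g(r)=\omega^r\int_0^X\alpha'e^{-\alpha's}\mathcal L_r(s)\,ds .$$
The bound on $g$ follows from $|\mathcal L_r(s)|\le e^{s/2}$.

Multiplying the mass function of $\mathrm{Bin}(o,\alpha)$ by $\omega^r$ gives $\theta^o$ times that of $\mathrm{Bin}(o,\alpha')$. Under the latter law $\mathbb E\binom rj=(\alpha')^j\binom oj$, so $\mathbb E\mathcal L_r(s)=\mathcal L_o(\alpha's)$. Hence
$$\mathbb Eg(\mathrm{Bin}(o,\alpha))=\theta^o\int_0^{\alpha'X}e^{-s}\mathcal L_o(s)\,ds.$$
The integral over $[0,\infty)$ is $\mathbf 1[o=0]$. Therefore $|h(o)|\le2\theta^oe^{-\alpha'X/2}\le B_1\theta^o$. ■

### 6.2. Calibrating signals against patrols

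Suppose a good signal is an unknown linear function of observed features. We let each region learn the function that makes it look least empty. Patrols then rule out functions that are too optimistic.

The first step is online gradient descent (Zinkevich, 2003). The second is in the spirit of determinant arguments for linear bandits (Abbasi-Yadkori et al., 2011). Our features are themselves noisy, so we replace the usual covariance matrix by a product of rank-one updates.

**Lemma 7** *Let $V\ge1$, $\sigma=\sqrt{VT}$ and $q\le\sigma/T$. Suppose that after round $t$ the learner sees vectors $\phi_{ti}\in\mathbb R^D$ that are determined by $o_t$, $r_t$ and the independent random choices of Step 3. Assume $\|\phi_{ti}\|\le\sigma$ and $\mathbb E_t\|\phi_{ti}\|^2\le V$. Assume also that some fixed unknown $w^*$ with $\|w^*\|\le1$ satisfies*
$$|\mathbb E_t\langle w^*,\phi_{ti}\rangle-e_{ti}|\le\sigma/T\quad\text{for all }t,i.$$
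*Then the signals can be chosen so that the regret is $O\big(k\sigma(\log d+D^{3/2}\log^2(DT))\big)$.*

**Proof** Let $\Lambda=\log(2(D+1)T)$ and $\mu=1/(48\sigma\Lambda\sqrt{D+1})$. Initially $w_{1i}=0$, the set $C_1$ is the unit ball of $\mathbb R^D$, and $G_1$ is the identity matrix $I$ of order $D+1$. The signals are $c_{ti}=\langle w_{ti},\phi_{ti}\rangle$.

In round $t$, let $i_t$ be the region of a uniformly random officer in $\tilde a_t$. Given the past, $i_t=i$ with probability $x_{ti}/k$, independently of the features and of Step 3. Let $\hat e_t=e_{t,i_t}$ in an ordinary round, where it is observed, and $\hat e_t=0$ in a special round. Put $u_t=(1,w_{t,i_t})$ and $v_t=(\hat e_t,-\phi_{t,i_t})$, and update
$$G_{t+1}=G_t(I+\mu u_tv_t^\top),\qquad C_{t+1}=\{w\in C_t:\|G_{t+1}(1,w)\|\le2\}.$$
Let $w_{t+1,i}$ be the projection of $w_{ti}-\phi_{ti}/\sigma$ onto the closed convex set $C_{t+1}$. If that set is empty, stop updating $G$, $C$ and $w$ permanently. Whenever $G_t$ is updated, we have $\|G_tu_t\|\le2$.

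*The vector $w^*$ survives.* Let $u^*=(1,w^*)$. An update adds $\mu\langle v_t,u^*\rangle G_tu_t$ to $G_tu^*$. Given the past and $i_t$, the scalar $\langle v_t,u^*\rangle$ is at most $2\sigma$ in absolute value, has second moment at most $4V$, and has mean at most $2\sigma/T$ in absolute value.

So $G_tu^*-u^*$ is a drift of norm at most $4\mu\sigma$ plus a martingale. Each coordinate of the martingale has increments at most $8\mu\sigma$ and total conditional variance at most $16\mu^2\sigma^2$. Apply Freedman's inequality with $s=20\mu\sigma\Lambda$ to each coordinate. With probability at least $1-1/T$,
$$\|G_tu^*\|\le\sqrt2+24\mu\sigma\Lambda\sqrt{D+1}<2\quad\text{for all }t\le T+1.$$
On this event, which we call $\mathcal E$, every $C_t$ contains $w^*$ and updating never stops.

*No region looks too empty.* On $\mathcal E$, projection does not increase the distance to $w^*$. Telescoping $\|w_{ti}-w^*\|^2$ gives
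$$\sum_t\langle w_{ti}-w^*,\phi_{ti}\rangle\le\frac\sigma2+\frac1{2\sigma}\sum_t\|\phi_{ti}\|^2 .$$
Off $\mathcal E$ the left side is at most $2\sigma T$. Taking expectations and using the assumption on $w^*$, we get
$$\mathbb E\sum_t(c_{ti}-e_{ti})\le4\sigma\quad\text{for every }i. \tag{5}$$

*Patrolled regions do not look too busy.* Let $s_t=\langle u_t,v_t\rangle=\hat e_t-c_{t,i_t}$. Then $|s_t|\le2\sigma$, $|\mu s_t|\le1/2$ and $\mathbb E_ts_t^2\le4V$. On $\mathcal E$ we have $\det G_{T+1}=\prod_t(1+\mu s_t)$.

On the other hand $\|G_{t+1}-G_t\|\le2\mu\|v_t\|\le1$, so $\det G_{T+1}\le(1+T)^{D+1}$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, on $\mathcal E$ we obtain
$$\sum_ts_t\le\frac{(D+1)\log(1+T)}\mu+\mu\sum_ts_t^2 .$$
Off $\mathcal E$ the left side is at most $2\sigma T$. Finally, $k\,\mathbb E_ts_t=\sum_ix_{ti}\big((1-q)e_{ti}-\mathbb E_tc_{ti}\big)$. Therefore
$$\mathbb E\sum_{t,i}x_{ti}(e_{ti}-c_{ti})\le k\,\mathbb E\sum_ts_t+qkT=O\big(k\sigma D^{3/2}\log^2(DT)\big). \tag{6}$$
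Substitute (5) and (6) into (3), with $M=\sigma$. ■

### 6.3. Combining reports with surveys

The bias in Lemma 6 is concentrated on small values of $o$. A region with $m$ officers reveals $o$ whenever $o<m$. Occasional *surveys* of this kind let us subtract the bias, as in doubly robust estimation (Robins et al., 1994).

**Lemma 8** *Let $k\ge2\log^2T$ and $\alpha_0\in[0,1/2]$. There is an algorithm, given $\alpha_0$ but not $\alpha$, whose regret is $\tilde O(\mathcal R(\alpha_0))$ for every $\alpha\ge\alpha_0$.*

**Proof** Take $\delta,W,X$ from Section 4, evaluated at $\alpha_0$. If $\alpha_0X<1$, then (2) gives $\delta^2\ge W/(eT)\ge\min\{1,n/T\}/e$. In this case, and also if $\delta\ge\sqrt{n/T}$, Lemma 4(b) and the trivial bound $kT$ suffice.

Otherwise $\mathcal R(\alpha_0)=kT\delta$ and Lemma 6 applies. Let $m=\lceil2\log^2T\rceil\le k$. By (2) and $X\le2\log T$,
$$B_0^2=4X^2\delta^2T\le8m\delta^2T,\qquad B_1^2=9\delta^2T/W,\qquad e^{-m/(2X)}\le T^{-1/2}.$$
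Let $\iota(j)\in\mathbb R^m$ be the unit vector with index $j$ for $0\le j<m$, and let $\iota(j)=0$ for $j\ge m$. We apply Lemma 7 with $D=2m$, $V=104m^3\delta^2T$ and
$$w^*=\frac1{\sqrt{2m}}\Big(\big(g(r)/B_0\big)_{r<m},\ \big(-h(o)/B_1\big)_{o<m}\Big).$$
Note that $V\ge1$, $\|w^*\|\le1$ and $\sigma/T\ge(2X+3)\delta$. The features below do not depend on $\alpha$.

*Case $W=T$.* Take $q=0$ and $\phi_{ti}=\sqrt{2m}\,(B_0\iota(r_{ti}),0)$. Then $\|\phi_{ti}\|^2\le V$. The bias of $\langle w^*,\phi_{ti}\rangle=g(r_{ti})\mathbf 1[r_{ti}<m]$ is at most $B_0/\sqrt T+B_1=(2X+3)\delta$.

*Case $W=n/\delta<T$.* Take $q=\delta$. In a special round, choose $\min\{d,\lfloor k/m\rfloor\}$ distinct regions uniformly at random and send at least $m$ officers to each. Let $\chi_{ti}$ indicate that region $i$ is surveyed. Its mean $\gamma$ is at least $\delta/(2mn)=1/(2mW)$. The features
$$\phi_{ti}=\sqrt{2m}\,\Big(B_0\,\iota(r_{ti}),\ \frac{B_1\chi_{ti}}\gamma\,\iota(o_{ti})\Big)$$
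are observable. They satisfy
$$\mathbb E_t\|\phi_{ti}\|^2\le2m(B_0^2+B_1^2/\gamma)\le52m^2\delta^2T,\qquad\|\phi_{ti}\|^2\le52m^2\delta^2T/\gamma\le VT.$$
Their bias is
$$\mathbb E_t\langle w^*,\phi_{ti}\rangle-e_{ti}=h(o_{ti})\mathbf 1[o_{ti}\ge m]-\mathbb E\big[g(r_{ti})\mathbf 1[r_{ti}\ge m]\big],$$
which is at most $(B_0+B_1)/\sqrt T\le(2X+3)\delta$ in absolute value.

In both cases Lemma 7 gives regret $O\big(kT\delta\,(\log^3T\log d+\log^8T)\big)$. ■

### 6.4. Finding the reporting rate

It remains to find an $\alpha_0$ within $O(1/\log T)$ of $\alpha$. The adversary can prevent this by avoiding small positive counts in the patrolled regions. While it does so, however, a crude signal is already accurate enough.

**Theorem 9** *Let $k\ge2\log^2T$. There is an algorithm, given only $k$, $d$ and $T$, whose regret is $\tilde O(\mathcal R(\alpha))$ for every $\alpha\in[1/\log T,1]$.*

**Proof** *First phase.* Run the report version with $q=T^{-1/2}$ and
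$$c_{ti}=\mathbf 1[r_{ti}=0]-(\log T)\mathbf 1[r_{ti}=1].$$
In a special round, draw region $i$ with probability $x_{ti}/k$ and send all $k$ officers there. If $1\le o_{ti}<k$, then $o_{ti}$ is revealed. In that event call the round a *success* and record $r_{ti}/o_{ti}$. The phase ends at the round $\tau$ of success number $N=\lceil\log^3T\rceil$, or at $\tau=T$ if there is no such round.

If $o_{ti}=0$, then $c_{ti}=e_{ti}$. If $o_{ti}=o\ge1$, then $\mathbb E_tc_{ti}=(1-\alpha)^{o-1}(1-\alpha-o\alpha\log T)\le0$. So in all cases
$$0\le e_{ti}-\mathbb E_tc_{ti}\le(\log T)\Pr(r_{ti}=1).$$
For $o\ge k$ we have $o\alpha\ge2\log T$, and hence $\Pr(r_{ti}=1)\le o\alpha e^{1-o\alpha}\le2e^{-o\alpha/2}\le2/T$.

Round $t$ is a success with conditional probability $(q/k)\sum_ix_{ti}\mathbf 1[1\le o_{ti}<k]$, and there are at most $N$ successes. The last term of (3) is therefore at most $(kN/q+2k)\log T$. By Lemma 4(a), with $M=\sqrt V=\log T$, this phase has regret $\tilde O(k\sqrt T)$. Recall that $k\sqrt T\le\mathcal R(\alpha)$.

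*Second phase.* If $\tau<T$, let $\hat\alpha$ be the mean of the recorded values, and put $\alpha_0=\min\{1/2,(\hat\alpha-1/\log T)_+\}$. Start the algorithm of Lemma 8 afresh with horizon $T$. Given the first phase, its guarantee applies to the remaining outcomes, because padding them with crime-free rounds does not change regret.

Each recorded value lies in $[0,1]$ and has conditional mean $\alpha$, since success does not depend on the current reports. By the Azuma–Hoeffding inequality, the probability that $\tau<T$ and $|\hat\alpha-\alpha|>1/\log T$ is at most $2e^{-2N/\log^2T}\le2/T^2$. This event contributes $O(k)$ to the regret.

Otherwise $\bar\alpha-2/\log T\le\alpha_0\le\bar\alpha$, where $\bar\alpha=\min\{\alpha,1/2\}$. Write $\delta,W,\beta$ for the quantities of Section 4 at $\bar\alpha$, and $\delta_0,W_0,\beta_0$ for those at $\alpha_0$. Then $0\le\beta-\beta_0\le8/\log T$. If $\delta_0\ge\delta$, then $W_0\le W$, and (2) gives
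$$\delta_0^2T\le W^{1-\beta_0}\le T^{\beta-\beta_0}\delta^2T\le e^8\delta^2T.$$
Thus $\mathcal R(\alpha_0)\le e^4\mathcal R(\alpha)$. ■

## 7. Lower Bounds

We begin with the standard lower bound for prediction with expert advice, adapted to our setting.

**Lemma 10** *For every $\alpha$, $R^*(\alpha)=\Omega(k\min\{T,\sqrt{T\log d}\})$.*

**Proof** Let $J=\min\{T,\lfloor\log_2d\rfloor\}$. Label $2^J$ regions by $J$-bit strings, and form $J$ blocks of $l=\lfloor T/J\rfloor$ rounds. In each round of block $j$, toss a fair coin and put $k$ crimes in every region whose $j$th bit matches it. There is no other crime.

Any learner catches at most $kl/2$ crimes per block in expectation. The region that matches the majority in every block yields $kl/2+\Omega(k\sqrt l)$ per block in expectation. The regret is thus $\Omega(k\sqrt{JT})$. ■

The next lemma is a change-of-measure argument in the style of Auer et al. (2002). It accounts separately for the information gained with no officer, one officer, and several officers.

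**Lemma 11** *Let $d\ge16k$ and $\varepsilon>0$. Let $P,P'$ be laws of a pair $(o,r)$ such that*
$$P(o\ge1)\ge\tfrac12,\qquad P'(o\ge1)=P(o\ge1)+\varepsilon,\qquad P(o\ge2),\,P'(o\ge2)\le\tfrac14 .$$
*Let $\kappa_0,\kappa_1,\kappa_2$ be the divergences $\mathrm{KL}(P\|P')$ between the induced laws of $r$, of $(\min(o,1),r)$, and of $(o,r)$. Suppose*
$$T\kappa_0+(2\kappa_1+\varepsilon\kappa_2)T/n\le1/8. \tag{7}$$
*Make each region "hot" independently with probability $1/n$. Draw the pairs $(o_{ti},r_{ti})$ independently, from $P'$ in hot regions and from $P$ elsewhere. Then every learner has average regret $\bar R\ge\varepsilon kT/8$.*

**Proof** Let $H_i$ indicate that region $i$ is hot, and let $K=\sum_iH_i$. Let $N_i$ and $N_i'$ count the rounds with $a_{ti}\ge1$ and $a_{ti}\ge2$ respectively. Compare the learner with an action that covers $k$ distinct regions, $\min(K,k)$ of them hot.

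The first officer in region $i$ catches a crime with probability $P(o\ge1)+\varepsilon H_i$. Each further officer does so with probability at most $P(o\ge1)-1/4$. Hence
$$\bar R\ge\varepsilon\,\mathbb E\Big[T\min(K,k)-\sum_iH_iN_i\Big]+\frac14\sum_i\mathbb EN_i', \tag{8}$$
and both terms are nonnegative. Since $K$ has mean $k$ and variance at most $k$, we have $\mathbb E\min(K,k)=k-\frac12\mathbb E|K-k|\ge k/2$.

Suppose $\bar R<\varepsilon kT/8$. Let $\mathbb E_i^0$ and $\mathbb E_i^1$ denote expectation given $H_i=0$ and $H_i=1$. From $\Pr(H_i=0)\ge1/2$, $\sum_iN_i\le kT$ and (8), we get
$$\frac1d\sum_i\mathbb E_i^0N_i\le\frac{2T}n\le\frac T8,\qquad\frac1d\sum_i\mathbb E_i^0N_i'\le\frac{\varepsilon T}n .$$
Consider the joint law of the other regions' types and the learner's history. By the chain rule and data processing, its version given $H_i=0$ has divergence at most $T\kappa_0+\kappa_1\mathbb E_i^0N_i+\kappa_2\mathbb E_i^0N_i'$ from its version given $H_i=1$. By (7), the average of this over $i$ is at most $1/8$.

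Pinsker's and Jensen's inequalities now give $\frac1d\sum_i\mathbb E_i^1N_i\le T/8+T/4$. So $\mathbb E\sum_iH_iN_i\le3kT/8$. Then (8) gives $\bar R\ge\varepsilon kT/8$, a contradiction. ■

**Lemma 12** *If $d\ge16k$ and $\alpha\le1/2$, then*
$$R^*(\alpha)\ge\frac{kT}{128}\min\Big\{\sqrt{n/T},\ \frac{\delta(\alpha)}{12+6\log T}\Big\}.$$

**Proof** Take $\delta,W,X$ from Section 4. Put $Y=12+6\log T$, $\zeta=1/16$ and $\varepsilon=\zeta\min\{\sqrt{n/T},\delta/Y\}$.

*A perturbation that reports barely detect.* For $0\le\nu\le X$ and complex $|s|<1$, let
$$F_\nu(s)=(1-s)^2\exp\Big(-\frac\nu2\cdot\frac{1+s}{1-s}\Big)=\sum_{j\ge0}f_\nu(j)s^j .$$
The exponential has modulus at most $1$, so differentiating gives $|F_\nu'|\le4+\nu$. By Parseval's identity, $\sum_jj^2f_\nu(j)^2\le(4+\nu)^2$. For the probability law $Q(j)=1/((j+1)(j+2))$ it follows that
$$\sum_jf_\nu(j)^2/Q(j)\le2+6(4+\nu)^2\le Y^2. \tag{9}$$
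By Cauchy–Schwarz, $\|f_\nu\|_1\le Y$. Letting $s\uparrow1$ shows that $\sum_jf_\nu(j)=0$.

Let $f=\rho f_{\alpha X}$ with $\rho=\varepsilon e^{\alpha X/2}$. Then $f(0)=\varepsilon$, and (2) gives $\rho Y\le\zeta\sqrt{W/T}\le\zeta$. Thinning replaces the argument $s$ of a generating function by $1-\alpha+\alpha s$, and
$$F_{\alpha X}(1-\alpha+\alpha s)=\alpha^2e^{-(1-\alpha)X/2}F_X(s).$$
So thinning turns $f$ into $\tilde f=\rho\alpha^2W^{-1/2}f_X$.

*The two laws.* The positive and negative parts $f^\pm$ have a common mass $\upsilon\le1/32$. Let $P_0$ be the measure $Q/8$ with extra mass $1/4$ at $0$ and $5/8-\upsilon$ at $1$. Give $o$ the law $P_0+f^+$ under $P$ and $P_0+f^-$ under $P'$. Under both, let $r\sim\mathrm{Bin}(o,\alpha)$. The conditions of Lemma 11 on $o$ hold. We bound each $\kappa$ by the corresponding $\chi^2$ divergence.

First, (9) gives $\kappa_2\le8\rho^2Y^2\le8\zeta^2W/T$. Since $W\le n/\delta$, we have $\varepsilon\kappa_2T/n\le8\zeta^2\varepsilon/\delta\le\zeta^2$.

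Next, $Q$ is the mixture of geometric laws on $\mathbb N$ whose mean $u$ has density $(1+u)^{-2}$ on $(0,\infty)$. Thinning maps the geometric law of mean $u$ to that of mean $\alpha u$. For $\alpha>0$ the mixing density becomes $\alpha/(\alpha+u)^2\ge\alpha/(1+u)^2$. So the law of $r$ under $P'$ is at least $\alpha Q/8$ pointwise. By (9), the $\chi^2$ divergence $\chi_0^2$ between the two laws of $r$ satisfies
$$\kappa_0\le\chi_0^2\le8\alpha^3\rho^2Y^2/W\le\zeta^2/T .$$
For $\alpha=0$ this is trivial.

Finally, consider $(\min(o,1),r)$. The values $(0,0)$ and $(1,0)$ each have probability at least $1/4$ under $P'$. Their probabilities under the two laws differ by $\varepsilon$ and $\tilde f(0)-\varepsilon$. The values with $r\ge1$ contribute at most $\chi_0^2$. As $\tilde f(0)^2\le\chi_0^2$, we get $\kappa_1\le12\varepsilon^2+9\chi_0^2$.

The left side of (7) is thus at most $(1+24+18/16+1)\zeta^2<1/8$, and Lemma 11 applies. ■

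We can now state the main result.

**Theorem 13** *For predictive policing with partial reporting, the following hold.*

*(a) If $\alpha\ge1/2$ and $T\ge\log d$, then $R^*(\alpha)=\Theta(k\sqrt{T\log d})$.*

*(b) If $\alpha<1/2$, there is a $T_0(\alpha,n)$ such that $R^*(\alpha)=\Theta(k\sqrt{T\log d}+\sqrt{kdT})$ for all $T\ge\max\{T_0,\log d\}$.*

*(c) If $k\ge2\log^2T$, then $R^*(\alpha)=\tilde\Theta(\mathcal R(\alpha))$ uniformly over $\alpha\in[0,1]$. One algorithm, which is not told $\alpha$, attains this rate for all $\alpha\ge1/\log T$.*

**Proof** The upper bounds are Theorem 5, Lemma 8 with $\alpha_0=\min\{\alpha,1/2\}$, and Theorem 9. When $\alpha\ge1/2$ or $d<16k$, Lemma 10 gives all the lower bounds. Otherwise we combine it with Lemma 12. For (b), note that $\delta(\alpha)\sqrt T$ grows as a positive power of $T$ when $\alpha<1/2$ and $n$ are fixed. So the minimum in Lemma 12 is eventually $\sqrt{n/T}$. ■

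### 7.1. The role of the assumptions

Part (c) needs some condition on $k$. When $k=1$ we have $N_i'=0$, so $\kappa_2$ can be deleted from (7). The proof of Lemma 12 used $W\le n/\delta$ only for that term, and it now goes through with $W=T$ and $\delta=T^{-\beta/2}$. A single officer therefore cannot achieve the middle line of (1).

Some lower bound on an unknown $\alpha$ is needed as well.

**Proposition 14** *Suppose an algorithm that is not told $\alpha$ has worst-case regret at most $(d-1)/16$ when $\alpha=1$. Then its worst-case regret is at least $kT/5$ when $\alpha=1/(100kT)$.*

**Proof** Choose $\nu$ with $\Pr(\mathrm{Poisson}(\nu)<k)\le1/(100T)$. In the first environment $\alpha=1$. In each round a fair coin decides whether region 1 has $\mathrm{Poisson}(\nu)$ crimes or none, and all other regions are empty. Each officer placed outside region 1 costs at least $1/4$ per round in expectation. So some region $j\ne1$ is ever visited with probability at most $1/4$.

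In the second environment $\alpha=1/(100kT)$, the Poisson mean is $\nu/\alpha$, and region $j$ has $k$ crimes in every round. Couple the environments so that they share the coins, the reports from region 1 and the learner's randomness. With probability at least $0.98$, region $j$ produces no report, and region 1 produces at least $k$ reports whenever the coin selects the Poisson count. On this event the feedback agrees until $j$ is visited.

So in the second environment $j$ is visited with probability at most $0.27$. The learner catches at most $(0.5+0.27)kT$ crimes in expectation, while region $j$ alone offers $kT$. ■

For example, when $n=T^{3/4}$ and $k\le T$, no algorithm is within logarithmic factors of optimal at both rates. Lastly, it matters that all regions share one rate.

**Proposition 15** *Let $d\ge16k$. If each region has its own unknown reporting rate in $[0.8,0.9]$, the minimax regret is $\Omega(\min\{kT,\sqrt{kdT}\})$.*

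**Proof** Let $\varepsilon=\frac1{20}\min\{1,\sqrt{n/T}\}$. Under $P$, let $o$ be Bernoulli$(1/2)$ with reporting rate $0.9$. Under $P'$, let $o$ be Bernoulli$(1/2+\varepsilon)$ with reporting rate $0.9/(1+2\varepsilon)$. The reports have the same law, so $\kappa_0=0$. Also $\kappa_1=\kappa_2\le\varepsilon^2/0.45+\varepsilon^2/0.05\le23\varepsilon^2$. Thus (7) holds, and Lemma 11 applies. ■

**Policy Implications** In this model, the worst-case value of reports lies in estimating how often a region has no crime at all. A known common reporting rate of one half does this as well as complete reporting, up to a constant factor in regret. Unknown differences between regions remove the benefit even when reporting is high everywhere, in line with the simulations of Akpinar et al. (2021). Measuring local reporting rates can therefore matter more than raising the average rate. These conclusions concern the number of crimes caught, and they do not address whether the resulting patrols are fair.

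## 8. Discussion

Theorem 13 answers the question of Ensign et al. (2018a) for independent reporting, but some gaps remain. The logarithmic factors in part (c) are large, and we have not tried to reduce them. For $\alpha<1/2$ and $k<2\log^2T$, we determine the rate only over long horizons. Our analysis also assumes that crime is fixed in advance and that patrols do not affect the willingness to report.

Lemma 12 uses the model's freedom to choose large crime counts. A small known cap on crime per region would make reports more informative. The minimax regret under such a cap is open, as is the corresponding question for strong regret.
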